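\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{rem}[prop]{Remark}
\newtheorem{assumpt}{Assumption}[section]

\def\PP{\mathbb P}\def\EE{\mathbb E}\def\Rb{\mathbb R}
\def\X{{\bf X}}\def\Z{{\bf Z}}\def\x{{\bf x}}\def\z{{\bf z}}\def\bu{{\bf u}}
\def\Ac{\mathcal A}\def\Bc{\mathcal B}\def\Cc{\mathcal C}\def\Ec{\mathcal E}
\def\Hc{\mathcal H}\def\Mc{\mathcal M}\def\Nc{\mathcal N}\def\Zc{\mathcal Z}
\def\KL{{\rm KL}}\def\1{{\bf 1}}\def\eps{\varepsilon}

\title{On the tails of kernel estimators of conditional Kendall's tau:\\ finite-distance bounds with the exact exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the tails of the kernel estimator of conditional Kendall's tau from above and from below. Both bounds have the exponent of Sanov's theorem, and their thresholds differ by a term of order $\log^3(nh^p)/(nh^p)$. They are non-asymptotic, their constants are universal, and they apply to every bounded kernel and every law with continuous margins. We deduce uniform bounds and the large deviation limit of the estimator.
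\end{abstract}

\section{Introduction}

Kendall's tau summarizes the dependence between the components of $\X=(X_1,X_2)$ by the mean of the concordance sign
$$g(\x,\x'):={\rm sign}\big((x_1-x_1')(x_2-x_2')\big)$$
over two independent observations. When this dependence may vary with a covariate $\Z\in\Rb^p$, the natural summary is the conditional Kendall's tau
$$\tau_{1,2|\Z=\z}:=\EE\big[g(\X_1,\X_2)\,\big|\,\Z_1=\Z_2=\z\big],$$
where $(\X_1,\Z_1)$ and $(\X_2,\Z_2)$ are independent copies of $(\X,\Z)$. It is usually estimated by kernel smoothing with a bandwidth $h$, see \cite{GVO,VOG}. This gives essentially a conditional U-statistic in the sense of Stute \cite{Stute}.

\medskip

Finite-distance bounds for this estimator are due to Derumigny and Fermanian \cite{DF}. For a deviation $t$ beyond the bias, their Proposition~3 has an exponent of order $nh^{2p}t^2$. Their Propositions~4 and~6 (pointwise and uniform) involve the effective sample size $nh^p$, but only for deviations of order at most $h^p$. The extension to general conditional U-statistics in \cite{Der} again gives $nh^{2p}t^2$ in the case of Kendall's tau, and a similar loss appears in the bandwidth range of \cite{DM}.

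\medskip

Several general tools apply to this problem. Hoeffding and Bernstein inequalities for U-statistics (\cite{Arcones,GLZ,Maurer}, and recently \cite{ACKW}) see the law through a few norms. They can give the right order of magnitude, or the right Gaussian term, but not the exponent of a given law at a fixed deviation. Large deviation principles such as \cite{EL} identify that exponent, but only in the limit and for a fixed U-statistic. The theory of nonlinear large deviations \cite{CD,Augeri,CoD} is non-asymptotic, with error terms that are typically powers of the sample size. Smaller errors are known for log-Laplace transforms under rank or concavity conditions \cite{Eldan,LMY}. However, a Laplace transform only determines the convex hull of the exponent, and Kendall's tau is neither convex nor concave as a function of the law.

\medskip

In this paper, we obtain the exact exponent at finite distance, for each law and each kernel. Let $\tau^+(x)$ be the largest value of the smoothed Kendall's tau over the laws whose Kullback--Leibler divergence from the true one is at most $x/n$. We prove that the estimator $\hat\tau$ satisfies
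$$\PP\big(\hat\tau>\tau^+(x)+r\big)\le e^{-x}
\qquad\text{and}\qquad
\PP\big(\hat\tau>\tau^+(x)-r\big)\ge\frac{e^{-x}}{320\,x},$$
where $r$ is of order $\log^3(nh^p)/(nh^p)$. This holds from $x=1$ up to $x$ of order $nh^p$, without any smoothness, convexity or non-degeneracy condition. The first inequality has the form of Chernoff's bound for an empirical mean. The second shows that no other bound can be substantially better, for any law. To our knowledge, the result is new even for the unconditional Kendall's tau.

\medskip

The proof borrows Csisz\'ar's conditioning argument \cite{Csiszar}, Marton's use of the chain rule for entropy \cite{Marton}, the range trees of computational geometry \cite{Bentley}, and the idea of covering a tail event by convex sets, as in \cite{CoD,Augeri}. The additional ingredient is a nested family of such coverings. We stop refining a set as soon as a Lagrange multiplier exists on it. The multiplier is then small enough to pay for the number of sets at that scale.

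\medskip

Section~\ref{sec:def} defines the estimator and the functions $\tau^\pm$. The results are stated in Section~\ref{sec:res} and proved in the appendix.

\section{Definition of the estimator and of its entropy thresholds}\label{sec:def}

Let $\xi_i=(\X_i,\Z_i)$, $i=1,\dots,n$, be i.i.d.\ with law $P$, where $n\ge2$, and let $P_n$ be their empirical law. We write $\mu\phi$ or $\mu(\phi)$ for $\int\phi\,d\mu$. Fix a point $\z$, a bandwidth $h>0$ and a bounded kernel $K$. Set $K_h:=h^{-p}K(\cdot/h)$, $C_K:=\|K\|_\infty$ and
$$\kappa(\xi):=\frac1{C_K}K\Big(\frac{\Z-\z}h\Big)\in[-1,1],\qquad \nu:=nP|\kappa|.$$
The number $\nu$ is the effective sample size. In the usual situations, it is of order $nh^p$. For a probability $Q$ with $Q\kappa\ne0$, define
$$T(Q):=\frac1{(Q\kappa)^2}\iint\kappa(\xi)\kappa(\xi')\,g(\x,\x')\,Q(d\xi)\,Q(d\xi').$$
The estimator and its smoothed target are
$$\hat\tau:=T(P_n)=\sum_{i,j=1}^nw_iw_j\,g(\X_i,\X_j),\qquad \tau_h:=T(P),$$
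with the Nadaraya--Watson weights $w_i:=\kappa(\xi_i)/\sum_j\kappa(\xi_j)$. This is the estimator $\hat\tau^{(2)}_{1,2|\Z=\z}$ of \cite{DF}. By Proposition~1 there, the versions $\hat\tau^{(1)}$ and $\hat\tau^{(3)}$ equal $\hat\tau\mp\sum_iw_i^2$ a.s., so our bounds transfer to them with this observable shift. We always read the inequality $\hat\tau>y$ as
$$\sum_{i,j=1}^n\kappa(\xi_i)\kappa(\xi_j)\big(g(\X_i,\X_j)-y\big)>0,$$
which makes sense even when $P_n\kappa=0$, and similarly for $\hat\tau<y$.

\medskip

Let $\KL(Q\|P):=\int\log(dQ/dP)\,dQ$, with the value $+\infty$ unless $Q\ll P$. For $x>0$, consider the convex set $\Bc(x):=\{Q:\ n\KL(Q\|P)\le x\}$, and put $m(x):=\inf_{Q\in\Bc(x)}nQ\kappa$. When $m(x)>0$, the \emph{entropy thresholds} are the finite numbers
$$\tau^+(x):=\sup_{Q\in\Bc(x)}T(Q),\qquad \tau^-(x):=\inf_{Q\in\Bc(x)}T(Q).$$
Thus $\tau^+$ is a generalized inverse of the Sanov exponent $y\mapsto\inf\{n\KL(Q\|P):T(Q)\ge y\}$. For $K\ge0$, the condition $m(x)>0$ means that $e^{-x}>P(\kappa=0)^n$, which is the probability that the estimator is undefined.

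\section{Theoretical results}\label{sec:res}

\subsection{Finite distance bounds}

\begin{assumpt}\label{as:basic}
The kernel $K$ is measurable and bounded, $\EE[K_h(\Z-\z)]>0$, and the distribution functions of $X_1$ and $X_2$ are continuous.
\end{assumpt}

The kernel may take negative values, and no density is needed. Below, $C$ is a universal constant that is fixed in the proofs. Set
$$\ell(x):=(\nu+x)\log^3(2+\nu+x),\qquad \eps(x):=\frac{C\,\ell(x)}{m(x)^2},\qquad r^\pm(x):=\big(1+|\tau^\pm(x)|\big)\eps(x).$$
We call $x\ge1$ \emph{admissible} if $m(x)>0$ and $\eps(x)\le1$. The following proposition is our main result.

\begin{prop}[Two-sided bound with the exact exponent]\label{prop:main}
Under Assumption~\ref{as:basic}, for every $n\ge2$, every $h>0$ and every admissible $x$,
\begin{align}
\PP\big(\hat\tau>\tau^+(x)+r^+(x)\big)&\le e^{-x},\label{eq:U}\\
\PP\big(\hat\tau>\tau^+(x)-r^+(x)\big)&\ge\frac{e^{-x}}{320\,x}.\label{eq:L}
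\end{align}
The same two bounds hold for the events $\{\hat\tau<\tau^-(x)-r^-(x)\}$ and $\{\hat\tau<\tau^-(x)+r^-(x)\}$, respectively.
\end{prop}

The proof is in Appendix~\ref{pf:main}. By (\ref{eq:L}), no tail bound can improve (\ref{eq:U}) both by $2r^+(x)$ in the threshold and by more than $\log(320x)$ in the exponent. This is true for each law $P$, and not only in the worst case.

\medskip

The exponent is preserved when $\z$ ranges over a set $\Zc$. We then add the index $\z$ to the notation.

\begin{assumpt}\label{as:lip}
The kernel $K$ is $\lambda_K$-Lipschitz for the supremum norm, and $\Zc$ is contained in a cube of side $d_{\Zc}>0$.
\end{assumpt}

\begin{prop}[Uniform bound with the exact exponent]\label{prop:unif}
Suppose that Assumption~\ref{as:basic} holds at every $\z\in\Zc$, together with Assumption~\ref{as:lip}. Let $x$ be admissible at every $\z\in\Zc$, and set $\Nc:=4n^2\lceil n^2d_{\Zc}\lambda_K/(C_Kh)\rceil^p$. With probability at least $1-\Nc e^{-x}$, the estimator is defined on the whole set $\Zc$ and
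$$\tau_\z^-(x)-r^-_\z(x)\ \le\ \hat\tau_\z\ \le\ \tau^+_\z(x)+r^+_\z(x)\qquad\text{for all }\z\in\Zc.$$
\end{prop}

See Appendix~\ref{pf:unif} for the proof. By (\ref{eq:L}) at any single point, this bound is sharp up to the shifts $2r^\pm_\z(x)$ and the polynomial factor $320x\Nc$.

\medskip

We now make these quantities explicit. Set $\gamma:=1+|\tau_h|$ and $\omega:=P|\kappa|/P\kappa$, so that $\gamma\le1+\omega^2$, and $\omega=1$ if $K\ge0$. The variance of the linear part of $\hat\tau$ is
$$\sigma^2:=\frac4{n(P\kappa)^4}\,\EE\Big[\kappa(\xi_1)^2\,\EE\big[\kappa(\xi_2)\big(g(\X_1,\X_2)-\tau_h\big)\,\big|\,\xi_1\big]^2\Big]\le\frac{4\gamma^2\omega^4}\nu.$$
It is the finite-distance version of the asymptotic variance in \cite[Proposition~9]{DF}.

\begin{prop}[Bounds with explicit constants]\label{prop:explicit}
Under Assumption~\ref{as:basic}, let $1\le x\le\nu/(64\omega^2)$.
\begin{enumerate}
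\item[(i)] We have $m(x)\ge3\nu/(4\omega)$ and $\big|\tau^\pm(x)-\tau_h\mp\sigma\sqrt{2x}\big|\le36\,\gamma\omega^3x/\nu$.
\item[(ii)] With probability at least $1-6e^{-x}$, we have $P_n\kappa>0$ and $|\hat\tau-\tau_h|\le\sigma\sqrt{2x}+75\,\gamma\omega^3x/\nu$.
\end{enumerate}
\end{prop}

This is proved in Appendix~\ref{pf:explicit}. By (i), the whole range $1\le x\le\nu/(64\omega^2)$ is admissible once $\nu$ exceeds a constant that depends only on $\omega$, and $r^\pm(x)=O(\log^3\nu/\nu)$ on that range. Part (ii) is a Bernstein inequality of a classical type, which we include for its numerical constants. Its error term $x/\nu$ is of order one at a fixed deviation, whereas the error in Proposition~\ref{prop:main} remains of order $\log^3\nu/\nu$.

\begin{rem}
The bias is a separate, deterministic matter. Under Assumptions 3.1--3.4 of \cite{DF}, with a kernel of order $\alpha$ and the constant $C_{\X\Z,\alpha}$ defined there, the Taylor expansion in their Appendix~A.3 gives
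$$|\tau_h-\tau_{1,2|\Z=\z}|\le\frac{4\,C_{\X\Z,\alpha}\,h^\alpha}{\alpha!\;\EE[K_h(\Z-\z)]^2}.$$
Adding this term, Propositions~\ref{prop:main}--\ref{prop:explicit} bound $\hat\tau-\tau_{1,2|\Z=\z}$ with an exponent of order $nh^pt^2$ for deviations $t$ up to a constant. Both the factor $h^{2p}$ and the restriction $t=O(h^p)$ of \cite{DF} disappear.
\end{rem}

\begin{rem}
The constant kernel is allowed. It gives the usual Kendall's tau, up to the factor $1-1/n$, with $\nu=m(x)=n$. We have not optimized $C$, which is large, and we do not know the best power of the logarithm in $\ell(x)$. Like $\sigma$, the thresholds $\tau^\pm(x)$ depend on the unknown law.
\end{rem}

\subsection{Asymptotic behavior}

Let now $h=h_n\to0$. Proposition~\ref{prop:main} gives the limit of the extreme quantiles of $\hat\tau$, which describes its large deviations at the speed $nh^p$.

\begin{assumpt}\label{as:ld}
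The kernel vanishes outside a cube $W$. The law $P$ has a density $f_{\X,\Z}$, the function $f_{\X,\Z}(\cdot,\z)$ is integrable, and
$\int_W\int|f_{\X,\Z}(\x,\z+h\bu)-f_{\X,\Z}(\x,\z)|\,d\x\,d\bu\to0$ as $h\to0$.
\end{assumpt}

Let $\pi$ be the measure $f_{\X,\Z}(\x,\z)\,d\x\,d\bu$ on $\Rb^2\times W$. With $\varphi(u):=u\log u-u+1$, set
$$\Mc(\rho):=\Big\{q\pi:\ q\ge0,\ \int\varphi(q)\,d\pi\le\rho\Big\},\qquad
\tau^+_\infty(\rho):=\sup_{\mu\in\Mc(\rho)}\frac{\iint K(\bu)K(\bu')g(\x,\x')\,d\mu\,d\mu}{\big(\int K(\bu)\,d\mu\big)^2}.$$

\begin{prop}[Large deviations]\label{prop:ld}
Under Assumptions~\ref{as:basic} and~\ref{as:ld}, suppose that $nh^p\to\infty$. For every $\rho>0$ such that $\inf_{\mu\in\Mc(\rho)}\int K\,d\mu>0$,
$$\inf\big\{y:\ \PP(\hat\tau>y)\le e^{-\rho nh^p}\big\}\longrightarrow\tau^+_\infty(\rho).$$
\end{prop}

The uniform bound also gives a rate of uniform convergence. The bandwidth condition is weaker than the condition $nh^{2p}/\log n\to\infty$ of \cite[Proposition~8]{DF}.

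\begin{prop}[Uniform consistency]\label{prop:cons}
Suppose that the assumptions of Proposition~\ref{prop:unif} on $K$, $P$ and $\Zc$ hold. Suppose also that $\EE[K_h(\Z-\z)]$ is bounded away from zero and $\EE|K_h(\Z-\z)|$ is bounded, uniformly in $n$ and $\z\in\Zc$. If $nh^p/\log n\to\infty$, then
$\sup_{\z\in\Zc}|\hat\tau_\z-\tau_{h,\z}|=O\big(\sqrt{\log n/(nh^p)}\big)$ almost surely.
\end{prop}

Both propositions are proved in Appendix~\ref{pf:asymp}.

\appendix

\section{Proofs}

Throughout, $\mu_n:=nP_n$, and $C_1,C_2,\dots$ are universal constants. We use some standard facts, which can be found in \cite{BLM}. The entropy inequality states that $Q'\phi\le\KL(Q'\|Q)+\log Qe^\phi$ for bounded $\phi$. Since $e^u\le1+u+u^2$ for $|u|\le1$, it implies
\begin{equation}\label{eq:DV}
(Q'-Q)\phi\le s\,\KL(Q'\|Q)+Q\phi^2/s\qquad\text{whenever }|\phi|\le s.
\end{equation}
In particular,
\begin{equation}\label{eq:mass}
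nQ|\kappa|\le2\nu+x\qquad\text{for }Q\in\Bc(x).
\end{equation}
By Chernoff's bound, a sum $S$ of independent variables with values in $[0,1]$ satisfies
\begin{equation}\label{eq:chernoff}
\PP(S\ge u)\le(e\,\EE S/u)^u,\qquad u>0.
\end{equation}
Let now $S$ be a sum of independent centered variables bounded by $\beta$, with ${\rm Var}\,S=v^2$. Bernstein's inequality states that $\inf_{\lambda>0}(x+\log\EE e^{\lambda S})/\lambda\le v\sqrt{2x}+\beta x/3$. Hence $S$ exceeds the latter value with probability at most $e^{-x}$.

\medskip

The next lemma compares block-diagonal quadratic forms with entropy.

\begin{lemma}\label{lem:block}
Let $\Pi$ be a finite measurable partition of $\Rb^{2+p}$, and $t,M>0$. Let $G_0$ be a symmetric measurable function with $|G_0(\xi,\xi')|\le|\kappa(\xi)\kappa(\xi')|$, which vanishes unless $\xi$ and $\xi'$ lie in the same block of $\Pi$. Set $D(\Delta):=\iint G_0\,d\Delta\,d\Delta$. Call a measure $\mu$ \emph{light} if $\mu|\kappa|\le M$ and $\mu(|\kappa|\1_B)\le t$ for all $B\in\Pi$.
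\begin{enumerate}
\item[(i)] Let $Q_0,Q_1$ have finite divergence from $P$, with $nQ_0$ and $nQ_1$ light. For $\theta\in[0,1]$ and $Q_\theta:=(1-\theta)Q_0+\theta Q_1$,
$$\theta(1-\theta)D(nQ_0-nQ_1)\le4tn\big\{(1-\theta)\KL(Q_0\|P)+\theta\KL(Q_1\|P)-\KL(Q_\theta\|P)\big\}.$$
\item[(ii)] Let $Q$ be a probability with $nQ$ light. Let $R$ be any law of $(\xi_1,\dots,\xi_n)$ under which $\mu_n$ is a.s.\ light. Then
$$\EE_R\,D(\mu_n-nQ)\le16\,t\,\KL(R\|Q^{\otimes n})+8M.$$
\end{enumerate}
\end{lemma}

{\it Proof:} (i) Let $q_0,q_1$ be the densities with respect to $P$. By the Cauchy--Schwarz inequality on each block,
$$D(nQ_0-nQ_1)\le\sum_{B\in\Pi}\Big(n\int_B|\kappa|\,|q_0-q_1|\,dP\Big)^2\le2tn\int\frac{(q_0-q_1)^2}{q_0+q_1}\,dP.$$
The second derivative of $u\log u$ is at least $1/(q_0+q_1)$ between $q_0$ and $q_1$. So the expression in braces is at least $\theta(1-\theta)/2$ times the last integral, which proves (i).

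\medskip

(ii) We may assume that $\Hc:=\KL(R\|Q^{\otimes n})$ is finite. Let $R_i$ be the conditional law of $\xi_i$ given $\xi_1,\dots,\xi_{i-1}$. The chain rule gives $\Hc=\sum_i\EE_R\KL(R_i\|Q)$. Let $\phi_i$ be functions that depend on $\xi_1,\dots,\xi_{i-1}$ and satisfy $|\phi_i|\le8t$. By (\ref{eq:DV}),
\begin{equation}\label{eq:seq}
\EE_R\sum_i\big(\phi_i(\xi_i)-Q\phi_i\big)\le8t\Hc+\frac1{8t}\sum_i\EE_R\,Q\phi_i^2.
\end{equation}
Set $S_k:=\sum_{i\le k}(\delta_{\xi_i}-Q)$. If $|\psi|\le|\kappa|$, then $|S_k(\psi\1_B)|\le2t$ a.s. Therefore
$$V:=\max_{k\le n}\ \sup_{|\psi|\le|\kappa|}\ \EE_R\sum_{B\in\Pi}S_k(\psi\1_B)^2$$
is finite, where the supremum is over deterministic measurable functions.

We first bound $V$. With $\phi_i:=2\sum_BS_{i-1}(\psi\1_B)\,\psi\1_B$, we have
$$\sum_BS_k(\psi\1_B)^2=\sum_{i\le k}\big(\phi_i(\xi_i)-Q\phi_i\big)+\sum_{i\le k}\sum_B\big((\delta_{\xi_i}-Q)(\psi\1_B)\big)^2.$$
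The last sum is at most $2\sum_i(\kappa(\xi_i)^2+Q\kappa^2)\le4M$. Moreover, $|\phi_i|\le4t$ and $\EE_RQ\phi_i^2\le4tV/n$. Then (\ref{eq:seq}) gives $V\le8t\Hc+V/2+4M$, that is, $V\le16t\Hc+8M$.

Now take instead $\phi_i(\xi):=2S_{i-1}(G_0(\xi,\cdot))$. Again $|\phi_i|\le4t$, and
$$D(S_n)=\sum_i\big(\phi_i(\xi_i)-Q\phi_i\big)+\sum_iD(\delta_{\xi_i}-Q).$$
The last sum is at most $\sum_i(|\kappa(\xi_i)|+Q|\kappa|)^2\le4M$. For $\xi\in B$, we can write $G_0(\xi,\cdot)=|\kappa(\xi)|\,\psi_\xi\1_B$ with $|\psi_\xi|\le|\kappa|$. Hence
$$\EE_RQ\phi_i^2\le4\sum_BQ(\kappa^2\1_B)\sup_{|\psi|\le|\kappa|}\EE_RS_{i-1}(\psi\1_B)^2\le4tV/n,$$
because $\psi$ can be chosen separately on each block. By (\ref{eq:seq}), $\EE_RD(S_n)\le8t\Hc+V/2+4M\le16t\Hc+8M$. $\;\Box$

\medskip

Apply (ii) with the trivial partition, $t=M$, and $R$ equal to $Q^{\otimes n}$ conditioned on the event below. We obtain, for every symmetric $G_0$ with $|G_0(\xi,\xi')|\le|\kappa(\xi)\kappa(\xi')|$ and every $Q$ with $nQ|\kappa|\le M$,
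\begin{equation}\label{eq:degtail}
Q^{\otimes n}\big(\mu_n|\kappa|\le M,\ D(\mu_n-nQ)>8M+16Mu\big)\le e^{-u},\qquad u>0.
\end{equation}

\subsection{Proof of Proposition \ref{prop:main}}\label{pf:main}

For real numbers $a,b$ with $|a|+|b|=1$, set
$$G(\xi,\xi'):=\kappa(\xi)\kappa(\xi')\big(a\,g(\x,\x')+b\big),\qquad F(\mu):=\iint G\,d\mu\,d\mu,\qquad F^+(x):=\sup_{Q\in\Bc(x)}F(nQ).$$
The next two lemmas hold under Assumption~\ref{as:basic}, for all such $a,b$ and all $x\ge1$. They are proved in Appendices~\ref{pf:upper} and~\ref{pf:lower}.

\begin{lemma}\label{lem:upper}
We have $\PP\big(F(\mu_n)>F^+(x)+C_1\ell(x)\big)\le e^{-x}$.
\end{lemma}

\begin{lemma}\label{lem:lower}
We have $\PP\big(F(\mu_n)\ge F^+(x)-C_1\ell(x)\big)\ge e^{-x}/(320x)$.
\end{lemma}

Take $C>2C_1$. For $y=\tau^+(x)\pm r^+(x)$, choose $(a,b)=(1,-y)/(1+|y|)$. Then $\{\hat\tau>y\}=\{F(\mu_n)>0\}$, and
$$F(nQ)=\frac{(nQ\kappa)^2\,(T(Q)-y)}{1+|y|}\qquad\text{for }Q\in\Bc(x).$$
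Since $\eps(x)\le1$, we have $1+|y|\le2(1+|\tau^+(x)|)$. It follows that $m(x)^2r^+(x)/(1+|y|)\ge C\ell(x)/2$.

If $y=\tau^+(x)+r^+(x)$, this gives $F^+(x)\le-C\ell(x)/2$, and Lemma~\ref{lem:upper} implies (\ref{eq:U}). If $y=\tau^+(x)-r^+(x)$, it gives $F^+(x)\ge C\ell(x)/2$, and Lemma~\ref{lem:lower} implies (\ref{eq:L}). For the lower tail, replace $X_2$ by $-X_2$. $\;\Box$

\subsection{Proof of Lemma \ref{lem:upper}}\label{pf:upper}

Let $M$ be the power of two such that $64(\nu+x)\le M<128(\nu+x)$. Set
$$L:=\log_2M,\qquad J:=L-2,\qquad t_j:=2^{-j}M,\qquad s_j:=16Lt_j\qquad(0\le j\le J).$$
Thus $t_j\ge t_J=4$. We identify a subset $U$ of the plane with $U\times\Rb^p$, and we call $\mu_n(|\kappa|\1_U)$ its \emph{weight}.

\medskip

\emph{Step 1: grids with a short description.}
For $i=1,2$, let $\Phi_i$ be the distribution function of $X_i$ under the probability $|\kappa|\,dP/P|\kappa|$. It is continuous. A \emph{strip of depth $d$} in direction $i$ is a set $\{\x:\Phi_i(x_i)\in I\}$, where $I$ belongs to the partition of $[0,1]$ into $2^d$ dyadic intervals. These strips are deterministic, and each has mean weight $\nu2^{-d}$.

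Let $N_{i,j,d}$ be the number of those whose weight exceeds $t_j$. Suppose that $d\ge2L$, so that $\nu2^{-d}\le2^{-d/2}$. Applying (\ref{eq:chernoff}) to each union of $k\ge1$ strips, and using $t_j\ge4$, we get
$$\PP(N_{i,j,d}\ge k)\le2^{dk}\big(e\nu2^{-d}/t_j\big)^{kt_j}\le2^{dk-dkt_j/2}\le2^{-dkt_j/4}.$$
For $k=\lceil2^{j+2}/d\rceil$, this is at most $2^{-M}$. Also, $\PP(\mu_n|\kappa|>M)\le2^{-M}$ by (\ref{eq:chernoff}). Let $\Ec$ be the event on which $\mu_n|\kappa|\le M$ and
$$N_{i,j,d}<2^{j+2}/d\qquad\text{for }i=1,2,\quad1\le j\le J,\quad2L\le d\le M.$$
Since $M\ge64$,
\begin{equation}\label{eq:good}
\PP(\Ec^c)\le3M^22^{-M}\le e^{-M/2}.
\end{equation}

Consider a sample in $\Ec$, and fix $i$ and $j\ge1$. We have $N_{i,j,M}=0$, hence $N_{i,j,d}=0$ for all $d\ge M$. We also have $N_{i,j,d}\le2^j$ for every $d$. The strips of weight larger than $t_j$ are therefore the internal nodes of a finite binary tree, and their number is at most
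\begin{equation}\label{eq:tree}
2^j\big(2L+4(1+\log M)\big).
\end{equation}
The leaves of this tree partition the plane into strips of weight at most $t_j$. We call these vertical and horizontal partitions the \emph{grids of level $j$}.

\medskip

\emph{Step 2: nested cells.}
Consider a sequence of strips, each of weight at most $t_j$, with total weight $w$. Merge them greedily into runs of weight at most $t_j$. Two consecutive runs weigh more than $t_j$ together. So there are at most $1+2w/t_j$ runs, and at most $2^{j+1}$ runs if $w\le M$.

Fix $1\le j\le J$. Merge the vertical grid of level $j$ in this way, and add empty runs to obtain exactly $2^{j+1}$ \emph{columns}. For each $l=0,\dots,j$, group the columns into $2^l$ \emph{slabs} of $2^{j+1-l}$ consecutive columns. Each slab has a left half and a right half, with equally many columns. Inside each slab, merge the horizontal grid into \emph{pieces} of weight at most $t_j$. For each $l$, the pieces form a partition $\Pi_l$ of the plane with at most $2^l+2^{j+1}\le2^{j+2}$ blocks. Let $\Pi_{j+1}$ be the partition into columns.

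The two halves of a slab cut each of its pieces into two \emph{half-pieces}. Over all $l$, there are at most $(j+1)2^{j+3}\le M^2$ half-pieces. For each half-piece $U$, choose an integer $k_U$, with $|k_U|\le M^3$, such that $\mu=\mu_n$ satisfies the first of the following constraints. It satisfies the second one by construction.
\begin{equation}\label{eq:constraints}
k_U\le M^2\mu(\kappa\1_U)\le k_U+1\quad\text{for all }U,\qquad
\mu(|\kappa|\1_B)\le t_j\quad\text{for all }B\in\Pi_0\cup\dots\cup\Pi_{j+1}.
\end{equation}

Let $\Cc_0$ be the set of positive measures $\mu$ of total mass $n$ with $\mu|\kappa|\le M$. Let $\Cc_j$ be the set of $\mu\in\Cc_{j-1}$ that satisfy the constraints (\ref{eq:constraints}) of level $j$. Each sample in $\Ec$ thus defines convex sets $\Cc_0\supset\dots\supset\Cc_J$ that contain $\mu_n$. A \emph{cell of level $j$} is any set $\Cc_j$ that arises from some sample in $\Ec$. The family of cells is deterministic.

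The constraints of level $j$ are determined by the two trees and by $O((j+1)2^j)$ integers, each bounded by a fixed power of $M$. There are at most $4^{k+1}$ binary trees with at most $k$ internal nodes. Using (\ref{eq:tree}) and summing the logarithms over the levels $1,\dots,j$, we obtain
\begin{equation}\label{eq:count}
\#\{\text{cells of level }j\}\le\exp\big(C_22^j\log^2M\big).
\end{equation}

\medskip

\emph{Step 3: the quadratic form on a cell.}
Let $\Cc$ be a cell of level $j\ge1$. Two points in different columns lie in opposite halves of exactly one slab. If they also lie in different pieces of that slab, then their half-pieces determine the order of both coordinates, and hence the value of $g$.

For $l\le j$, let $D_l$ be the quadratic form obtained by restricting $G$ to the pairs that lie in opposite halves of the same piece of $\Pi_l$. Let $D_{j+1}$ correspond to the pairs in the same column. For every finite signed measure $\Delta$, we then have
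$$F(\Delta)=\sum_{l=0}^{j+1}D_l(\Delta)+\sum_{U,U'}c_{U,U'}\,\Delta(\kappa\1_U)\,\Delta(\kappa\1_{U'}),\qquad|c_{U,U'}|\le1.$$
If $\Delta$ is the difference of two elements of $\Cc$, then $|\Delta(\kappa\1_U)|\le M^{-2}$, and the last sum is at most one. Lemma~\ref{lem:block} applies to each of the $j+2\le L$ forms $D_l$, with the partition $\Pi_l$ and $t=t_j$. At level $j=0$, it applies to $F$ itself with the trivial partition.

Set $x':=x+1/M$, and define
$$H(Q):=n\KL(Q\|P)-x',\qquad\bar F(Q):=F(nQ)-F^+(x')-1.$$
For a cell $\Cc$, let $\Cc^*:=\{Q:\ nQ\in\Cc,\ H(Q)<\infty\}$. We obtain two properties of any cell $\Cc$ of level $j\ge0$, valid for all $s\ge s_j$.

First, $F(nQ_\theta)=(1-\theta)F(nQ_0)+\theta F(nQ_1)-\theta(1-\theta)F(nQ_0-nQ_1)$. By Lemma~\ref{lem:block}(i), for $Q_0,Q_1\in\Cc^*$,
\begin{equation}\label{eq:concave}
(\bar F-sH)(Q_\theta)\ge(1-\theta)(\bar F-sH)(Q_0)+\theta(\bar F-sH)(Q_1)-1.
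\end{equation}
Second, by Lemma~\ref{lem:block}(ii), if $nQ\in\Cc$ and $\mu_n\in\Cc$ a.s.\ under $R$,
\begin{equation}\label{eq:fluct}
\EE_RF(\mu_n-nQ)\le s\,\KL(R\|Q^{\otimes n})+8LM+1.
\end{equation}

\medskip

\emph{Step 4: Lagrange multipliers.}
Let $\Cc$ be a cell of level $j$ and $s\ge s_j$. We claim that
\begin{equation}\label{eq:alt}
\bar F-sH\ \text{ cannot be positive at two points }Q_0,Q_1\in\Cc^*\text{ with }H(Q_0)<0<H(Q_1).
\end{equation}
Indeed, $H$ is continuous on the segment between such points, so $H(Q_\theta)=0$ for some $\theta$. Then $Q_\theta\in\Bc(x')$, whereas (\ref{eq:concave}) would give $\bar F(Q_\theta)>-1$, that is, $F(nQ_\theta)>F^+(x')$.

Define, with $\sup\emptyset=-\infty$,
$$s(\Cc):=\sup\big\{\bar F(Q)/H(Q):\ Q\in\Cc^*,\ H(Q)>0\big\}.$$
This number does not increase when the cell is refined. Moreover, $s(\Cc_0)<\infty$. This follows from (\ref{eq:alt}), because $P\in\Cc_0^*$, $H(P)<0$, and $(\bar F-sH)(P)>0$ for large $s$. For a cell of level $j$, there are two cases:
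\begin{align}
s(\Cc)>s_j\quad&\Longrightarrow\quad\bar F\le s(\Cc)\,H\ \text{ on }\Cc^*,\label{eq:case1}\\
s(\Cc)\le s_j\quad&\Longrightarrow\quad\bar F\le s_jH+s_jx'\ \text{ on }\Cc^*.\label{eq:case2}
\end{align}
Where $H>0$, both statements follow from the definition of $s(\Cc)$. Where $H\le0$, we have $\bar F<0\le H+x'$. This proves (\ref{eq:case2}), and also (\ref{eq:case1}) where $H=0$. Finally, suppose that (\ref{eq:case1}) fails at some $Q_0$ with $H(Q_0)<0$. For $s\in(s_j,s(\Cc))$ close enough to $s(\Cc)$, the function $\bar F-sH$ is then positive at $Q_0$, and also at some $Q_1$ with $H(Q_1)>0$. This contradicts (\ref{eq:alt}).

\medskip

\emph{Step 5: the probability of one cell.}
Let $\Cc$ be a cell of level $j$. Suppose that, for some $s\ge s_j$,
\begin{equation}\label{eq:cert}
\bar F\le sH+64LM\quad\text{on }\Cc^*.
\end{equation}
Let $\Ac:=\{\mu_n\in\Cc,\ F(\mu_n)>F^+(x')+u\}$, and assume that $\PP(\Ac)>0$. The law $R:=P^{\otimes n}(\,\cdot\,|\Ac)$ is exchangeable. Its common marginal $Q$ has a bounded density with respect to $P$. Also, $nQ=\EE_R\mu_n$ belongs to $\Cc$, since $\Cc$ is defined by linear inequalities. Splitting the log-density of $R$ gives Csisz\'ar's identity
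$$-\log\PP(\Ac)=\KL(R\|P^{\otimes n})=n\KL(Q\|P)+\KL(R\|Q^{\otimes n}).$$
As $\EE_R\mu_n=nQ$, we have $\EE_RF(\mu_n)=F(nQ)+\EE_RF(\mu_n-nQ)$. By (\ref{eq:fluct}) and (\ref{eq:cert}),
$$u\le\EE_RF(\mu_n)-F^+(x')\le s\big(-\log\PP(\Ac)-x'\big)+72LM+2.$$
Therefore
\begin{equation}\label{eq:onecell}
\PP(\Ac)\le\exp\Big(-x'-\frac{u-73LM}s\Big).
\end{equation}

\medskip

\emph{Step 6: conclusion.}
Take $u:=73LM+32LM(C_2\log^2M+1)$. We claim that
\begin{equation}\label{eq:onE}
\PP\big(\Ec,\ F(\mu_n)>F^+(x')+u\big)\le e^{-x'}.
\end{equation}
If $s(\Cc_0)>s_0$, this follows from (\ref{eq:case1}) and (\ref{eq:onecell}) for the single cell $\Cc_0$.

Otherwise, take a sample in $\Ec$ and its cells $\Cc_0\supset\dots\supset\Cc_J$. If there is a first index $j\ge1$ with $s(\Cc_j)>s_j$, then $s(\Cc_j)\le s(\Cc_{j-1})\le s_{j-1}=2s_j$, and we use (\ref{eq:case1}). If there is none, we use (\ref{eq:case2}) at level $J$, where $s_Jx'=64Lx'\le64LM$. In both cases, $\mu_n$ lies in a cell of some level $j\ge1$ that satisfies (\ref{eq:cert}) with $s_j\le s\le2s_j=32LM2^{-j}$. Summing (\ref{eq:onecell}) over all such cells and using (\ref{eq:count}), we bound the left-hand side of (\ref{eq:onE}) by
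$$e^{-x'}\sum_{j=1}^J\exp\Big(C_22^j\log^2M-2^j(C_2\log^2M+1)\Big)\le e^{-x'}.$$

It remains to return from $x'$ to $x$. By (\ref{eq:good}),
$$e^{-x'}+\PP(\Ec^c)\le e^{-x}\big(1-1/(2M)+e^{-M/4}\big)\le e^{-x}.$$
If $Q\in\Bc(x')$, then $Q':=(1-1/M)Q+P/M$ belongs to $\Bc(x)$, by convexity and because $x\ge1$. By (\ref{eq:mass}),
$$|F(nQ)-F(nQ')|\le n|Q-Q'|(|\kappa|)\times n(Q+Q')(|\kappa|)\le4M.$$
Hence $F^+(x')\le F^+(x)+4M$. Since $u+4M\le C_1\ell(x)$ for a universal $C_1$, the lemma follows. $\;\Box$

\subsection{Proof of Lemma \ref{lem:lower}}\label{pf:lower}

Keep the same $M$. We first check that the supremum $F^+(x)$ is attained. The densities of the elements of $\Bc(x)$ form a convex, closed and uniformly integrable subset of $L^1(P)$. By the Dunford--Pettis theorem, there is a maximizing sequence $q_k$ that converges weakly to the density $q^*$ of some $Q^*\in\Bc(x)$. The functions $\xi\mapsto\int G(\xi,\cdot)q_k\,dP$ converge pointwise and boundedly. Together with uniform integrability, this gives $F(nQ^*)=F^+(x)$.

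Set $\psi(\xi):=2n\int G(\xi,\cdot)\,dQ^*$, so that $|\psi|\le2M$ by (\ref{eq:mass}). Differentiating along segments shows that $Q^*$ maximizes $Q\psi$ over $\Bc(x)$. We have
\begin{equation}\label{eq:expand}
F(\mu_n)=F^+(x)+S+F(\mu_n-nQ^*),\qquad S:=\sum_{i=1}^n\big(\psi(\xi_i)-Q^*\psi\big).
\end{equation}
Write $\PP^*$ and $\EE^*$ when the sample is drawn from $Q^*$. The terms of $S$ are bounded by $\beta:=4M$. Let $v^2:=\EE^*S^2$ and $\Lambda:=\sum_i\log q^*(\xi_i)$. Since $\EE^*\Lambda\le x$ and $\EE^*\Lambda_-\le1/e$, we have $\EE^*\Lambda_+\le x+1$. We claim that
\begin{equation}\label{eq:window}
\PP^*\big(\Lambda\le x+2,\ S\ge-C_3M\log(2+x)\big)\ge\frac1{21x}.
\end{equation}

\medskip

Suppose first that $v\le100\beta$. Markov's inequality gives $\PP^*(\Lambda\le x+2)\ge1/(x+2)$. Bernstein's inequality gives $\PP^*(S<-C_3M\log(2+x))\le1/(2(x+2))$ for $C_3$ large enough. The difference is at least $1/(6x)$, which proves (\ref{eq:window}).

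\medskip

Suppose now that $v>100\beta$. Then $\psi$ is not $Q^*$-a.s.\ constant, so $P\psi\le Q^*\psi<{\rm ess\,sup}_P\,\psi$. Hence there is $\lambda\ge0$ such that the probability $dP_\lambda\propto e^{\lambda\psi}dP$ satisfies $P_\lambda\psi=Q^*\psi$. For this $\lambda$,
$$\KL(Q^*\|P)=\KL(Q^*\|P_\lambda)+\KL(P_\lambda\|P).$$
If $n\KL(P_\lambda\|P)<x$, a slightly larger $\lambda$ would contradict the maximality of $Q^*\psi$. Therefore $n\KL(P_\lambda\|P)=x$, $Q^*=P_\lambda$ and $\Lambda=x+\lambda S$.

By the Berry--Esseen theorem, the distribution function of $S/v$ is within $\beta/v\le0.01$ of the standard normal one. In particular, $\PP^*(S>v)\ge1/7$. So $\lambda v/7\le\EE^*\Lambda_+\le2x$, that is, $\lambda v\le14x$. Thus $S\le v/(7x)$ implies $\Lambda\le x+2$. The normal density exceeds $1/3$ on $[-1/7,1/7]$, whence
$$\PP^*\Big(-10\beta<S\le\frac v{7x}\Big)\ge\frac13\Big(\frac{10\beta}v+\frac1{7x}\Big)-\frac{2\beta}v\ge\frac1{21x}.$$
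This proves (\ref{eq:window}) in the second case, provided that $C_3\ge40$.

\medskip

By (\ref{eq:mass}) and (\ref{eq:chernoff}), $\PP^*(\mu_n|\kappa|>M)\le e^{-M}\le1/(84x)$. Applying (\ref{eq:degtail}) to $-G$, we deduce that
$$\PP^*\big(F(\mu_n-nQ^*)<-8M-16M\log(84x)\big)\le\frac1{42x}.$$
Combine this with (\ref{eq:expand}) and (\ref{eq:window}), and increase $C_1$ if necessary. The event
$$\Ac:=\{\Lambda\le x+2,\ F(\mu_n)\ge F^+(x)-C_1\ell(x)\}$$
then satisfies $\PP^*(\Ac)\ge1/(42x)$. Finally, $\PP(\Ac)\ge\EE^*[e^{-\Lambda}\1_\Ac]\ge e^{-x-2}/(42x)\ge e^{-x}/(320x)$. $\;\Box$

\subsection{Proof of Proposition \ref{prop:unif}}\label{pf:unif}

Split the cube into $\lceil n^2d_{\Zc}\lambda_K/(C_Kh)\rceil^p$ equal subcubes, and choose a point of $\Zc$ in each subcube that meets $\Zc$. Every $\z\in\Zc$ is associated with a chosen point $\z'$ such that $\|\kappa_\z-\kappa_{\z'}\|_\infty\le n^{-2}$. In particular, $|\nu_\z-\nu_{\z'}|\le1$. Choose also $4n^2$ equally spaced points on $\{|a|+|b|=1\}$. Every $(a,b)$ is within $\ell^1$-distance $n^{-2}$ of one of them, say $(a',b')$. Then
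$$|F_{\z,a,b}(\mu)-F_{\z',a',b'}(\mu)|\le3$$
for every positive measure $\mu$ of mass $n$. The set $\Bc(x)$ does not depend on $(\z,a,b)$. By Lemma~\ref{lem:upper} and a union bound, with probability at least $1-\Nc e^{-x}$,
$$F_{\z,a,b}(\mu_n)\le F^+_{\z,a,b}(x)+C_4\,\ell_\z(x)\qquad\text{for all }\z\in\Zc\text{ and all }(a,b).$$
We now fix $C>2\max(C_1,C_4)$. The choice $(a,b)=(0,-1)$ gives $(\mu_n\kappa_\z)^2\ge m_\z(x)^2/2>0$, so the estimator is defined. The choices made in Appendix~\ref{pf:main}, and their counterparts for the lower tail, give the two inequalities. $\;\Box$

\subsection{Proof of Proposition \ref{prop:explicit}}\label{pf:explicit}

In this proof, $G(\xi,\xi'):=\kappa(\xi)\kappa(\xi')(g(\x,\x')-\tau_h)$, and $F$ is the associated quadratic form. Set $m_0:=nP\kappa=\nu/\omega$ and $\psi(\xi):=2nm_0^{-2}\int G(\xi,\cdot)\,dP$. Then
$$P\psi=0,\qquad nP\psi^2=\sigma^2,\qquad|\psi|\le\beta|\kappa|,\quad\text{where }\beta:=2\gamma\omega^2/\nu.$$
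For a probability $Q$ with $Q\kappa\ne0$ and $\Delta:=n(Q-P)$, we have
\begin{equation}\label{eq:ratio}
T(Q)-\tau_h=\frac{\Delta\psi+F(\Delta)/m_0^2}{(1+\Delta\kappa/m_0)^2}.
\end{equation}
Set $\eta:=2\omega\sqrt{x/\nu}\le1/4$. By convexity, $(1-\eta)^{-2}\le1+28\eta/9\le16/9$.

\medskip

(i) Let $Q\in\Bc(x)$. Apply (\ref{eq:DV}) with $\phi=|\kappa|\,{\rm sign}(dQ/dP-1)$ and $s=\sqrt{\nu/x}$. This gives $|\Delta|(|\kappa|)\le2\sqrt{\nu x}$. Hence $|\Delta\kappa|\le\eta m_0$, which proves the bound on $m(x)$. Moreover, $|\Delta\psi|\le4\gamma\omega^2\sqrt{x/\nu}$ and $|F(\Delta)|/m_0^2\le4\gamma\omega^2x/\nu$. By (\ref{eq:ratio}),
$$|T(Q)-\tau_h-\Delta\psi|\le32\,\gamma\omega^3x/\nu.$$
The entropy inequality and Bernstein's inequality give $\Delta\psi\le\sigma\sqrt{2x}+\beta x/3$.

Conversely, if $\sigma>0$, take $dQ=(1+\lambda\psi)\,dP$ with $\lambda:=\sqrt{2x}/(\sigma+\beta\sqrt{2x})$. Since $(1+u)\log(1+u)-u\le u^2/(2(1-|u|))$ for $|u|<1$,
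$$n\KL(Q\|P)\le\frac{\lambda^2\sigma^2}{2(1-\lambda\beta)}\le x,\qquad\Delta\psi=\lambda\sigma^2\ge\sigma\sqrt{2x}-2\beta x.$$
If $\sigma=0$, take $Q=P$. As $2\beta x\le4\gamma\omega^3x/\nu$, the bound on $\tau^+(x)$ follows. The case of $\tau^-(x)$ is symmetric.

\medskip

(ii) Let $\Delta:=\mu_n-nP$. If $|\phi|\le|\kappa|$ and $0\le\lambda\le1$, then $\EE e^{\lambda\Delta\phi}\le e^{\lambda^2\nu}$. Hence $\PP(\Delta\phi>2\sqrt{\nu x})\le e^{-x}$. Apply this to $\phi=-\kappa$ and $\phi=|\kappa|$. Apply Bernstein's inequality to $\pm\Delta\psi$, and (\ref{eq:degtail}) to $\pm G/\gamma$ with $M=5\nu/4$. With probability at least $1-6e^{-x}$, we obtain
$$\Delta\kappa\ge-\eta m_0,\qquad\mu_n|\kappa|\le5\nu/4,\qquad|\Delta\psi|\le\sigma\sqrt{2x}+\beta x/3,\qquad|F(\Delta)|\le30\gamma\nu x.$$
Then $P_n\kappa>0$. By (\ref{eq:ratio}) and $\sigma\le2\gamma\omega^2/\sqrt\nu$,
$$|\hat\tau-\tau_h|\le\sigma\sqrt{2x}+\Big(\frac{28}9\cdot4\sqrt2+\frac{16}9\Big(30+\frac23\Big)\Big)\frac{\gamma\omega^3x}\nu\le\sigma\sqrt{2x}+\frac{75\,\gamma\omega^3x}\nu.\quad\Box$$

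\subsection{Proofs of Propositions \ref{prop:ld} and \ref{prop:cons}}\label{pf:asymp}

Let $x_n/(nh^p)\to\rho$. For a probability $Q$, let $Q^{[h]}$ be the image of $h^{-p}Q$, restricted to $\Rb^2\times(\z+hW)$, under the map $(\x,\z')\mapsto(\x,(\z'-\z)/h)$. By Assumption~\ref{as:ld}, $\pi_h:=P^{[h]}$ tends to $\pi$ in total variation. We show that $\Mc_n:=\{Q^{[h]}:Q\in\Bc(x_n)\}$ tends to $\Mc(\rho)$ for the associated Hausdorff distance.

An element of $\Mc_n$ has the form $q\pi_h$ with $\int\varphi(q)\,d\pi_h\le\rho+o(1)$, because $\KL(Q\|P)=\int\varphi(dQ/dP)\,dP$ and $\varphi\ge0$. Fix $k>1$. Replacing $q$ by $\min(q,k)$ does not increase $\varphi(q)$. It changes the measure by at most $(\rho+o(1))\sup_{u>k}u/\varphi(u)$, which is small for large $k$. Once $q\le k$, replacing $\pi_h$ by $\pi$ changes both the measure and the integral of $\varphi(q)$ by $o(1)$, uniformly in $q$. Mixing with $\pi$, with a weight $o(1)$, then gives an element of $\Mc(\rho)$.

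Conversely, let $q\pi\in\Mc(\rho)$, and truncate $q$ in the same way. Let $Q$ be the probability with $Q^{[h]}=q\pi_h$ whose density with respect to $P$ is constant outside $\Rb^2\times(\z+hW)$. This constant is $1+O(h^p)$, so
$$n\KL(Q\|P)=nh^p\int\varphi(q)\,d\pi_h+O(nh^{2p})\le x_n(1+o(1)).$$
Mixing with $P$, with a weight $o(1)$, gives an element of $\Bc(x_n)$. Letting $n\to\infty$ and then $k\to\infty$ proves the convergence.

The measures involved have uniformly bounded masses. Therefore $m(x_n)/(nh^p)$ has a positive limit, $\tau^+(x_n)\to\tau^+_\infty(\rho)$ and $r^+(x_n)\to0$. Apply (\ref{eq:U}) with $x_n=\rho nh^p$. Apply (\ref{eq:L}) with $x_n=\rho nh^p-\log(640\rho nh^p)$, for which the lower bound is at least $2e^{-\rho nh^p}$. The quantile in Proposition~\ref{prop:ld} lies between the two thresholds, and both tend to $\tau^+_\infty(\rho)$.

\medskip

For Proposition~\ref{prop:cons}, the assumptions imply that $\nu_\z$ is of order $nh^p$ and that $\omega_\z$ is bounded, uniformly on $\Zc$. Take $x=\log\Nc+2\log n$, which is $O(\log n)=o(nh^p)$. By Proposition~\ref{prop:explicit}(i), $x$ is admissible on $\Zc$ for large $n$, and
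$$\sup_{\z\in\Zc}\big(|\tau^\pm_\z(x)-\tau_{h,\z}|+r^\pm_\z(x)\big)=O\big(\sqrt{\log n/(nh^p)}\big).$$
The failure probability in Proposition~\ref{prop:unif} is at most $n^{-2}$, so the Borel--Cantelli lemma gives the result. $\;\Box$

\end{document}
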